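\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myremark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}

\title{Low-Rank Approximations from Perturbed Singular Vectors\\
Have a $3\times 2$ Worst Case in Every Schatten Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real $m\times n$ matrix $A$ is projected onto $k$ dominant left singular vectors of $A+E$.
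For $1\leq p\leq q\leq\infty$, $m\geq 3k$ and $n\geq 2k$, we determine the largest possible error in the Schatten $p$-norm,
given bounds on the optimal rank-$k$ error and on the Schatten $q$-norm of $E$. No singular value gap is assumed.
The worst case consists of $k$ copies of a $3\times 2$ example, and no other $k$-dimensional subspace
determined by $A+E$ has a better worst case.
For $q=p$, the error exceeds the optimal one by at most $c_p$ times the norm of $E$.
The best constant is $c_p=2^{1-1/p}$ for $p\geq 2$.
For every $1\leq p<2$ it is strictly larger than $2^{1-1/p}$, and is the maximum of an explicit function of one variable.
It equals $\sqrt{2}$ in the nuclear and Frobenius norms, and is smaller in between.
\end{abstract}

\noindent\textbf{AMS subject classification.} 15A18, 15A42, 15A60, 65F35, 65F55.

\section{Introduction}
The basis for a low-rank approximation of $A\in\real^{m\times n}$ is often computed from a different matrix.
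Sampling, quantization or noise turns $A$ into $A+E$, one computes $k$ dominant left singular vectors $\hU_k$ of $A+E$,
and one hopes that $\hU_k\hU_k^TA$ is almost as accurate as a best rank-$k$ approximation $A_k$.

Drineas and Ipsen \cite[Corollary 2]{DI} confirm this in the two-norm, without a singular value gap, and
remark that other Schatten $p$-norms admit similar bounds.
Their argument, with Mirsky's theorem in place of Weyl's, gives
\begin{equation}\label{e_old}
\sn{(I-\hU_k\hU_k^T)A}_p\ \leq\ \sn{A-A_k}_p+2\,\sn{E}_p .
\end{equation}
In contrast, the sensitivity of the matrix $A_k$ itself does depend on the gap \cite{BV}.

A second group of gap-free bounds involves only the leading singular values of $E$.
The closest to our work is due to Luo, Han and Zhang \cite[Theorem 2]{LHZ}, who show
\begin{equation}\label{e_lhz}
\sn{(I-\hU_k\hU_k^T)A}_p\ \leq\ 2\,\sn{E_k}_p\qquad\text{if } \rank(A)=k.
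\end{equation}
For $A$ of arbitrary rank, there are bounds on the larger quantity $\|A-(A+E)_k\|_F$.
The one in \cite{AM} contains a term of order $\sqrt{\|E_k\|_F\|A_k\|_F}$,
and the one in \cite[Theorem 1]{Kumar} equals $(2+\sqrt{2})(\|A-A_k\|_F+\sqrt{k}\,\|E\|_2)$.

Our goal is to find out exactly how far (\ref{e_old}) can be improved, whether by a better analysis
or by a better choice of basis. We construct a family of examples that limits every $k$-dimensional basis
determined by $A+E$, and we prove that dominant singular vectors never do worse than on these examples.
The answer changes character at $p=2$. Diagonal examples are extremal for $p\geq 2$,
whereas for $p<2$ the error becomes larger if part of $A$ lies outside of $\range(A+E)$.

\paragraph{Overview}
We fix notation (Section~\ref{s_svd}), collect facts about Schatten norms (Section~\ref{s_norms}) and
pairs of subspaces (Section~\ref{s_cs}), and state the main results (Section~\ref{s_high}).
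The proofs follow, first for the upper bounds (Section~\ref{s_upper}, Appendix~\ref{s_app}),
and then for the lower bounds and the constants (Section~\ref{s_lower}).

\subsection{Singular Value Decomposition (SVD)}\label{s_svd}
The singular values of a matrix $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, continued by zeros.
Throughout, $A,E\in\real^{m\times n}$, $\hA\equiv A+E$, and $1\leq k<\min\{m,n\}$.
The matrices $A_j$ and $E_j$ result from truncating SVDs of $A$ and $E$ after $j$ terms.

Let $V_k$ contain $k$ dominant right singular vectors of $A$, so that $A_k=AV_kV_k^T$.
Let $\hU_k$ and $\hV_k$ contain $k$ dominant left and right singular vectors from any SVD of $\hA$, with ties broken arbitrarily.
The associated orthogonal projectors are
$$P\equiv\hU_k\hU_k^T,\qquad Q\equiv I-P.$$
For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite.
Positive definite matrices are understood to be symmetric.

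\subsection{Schatten $p$-norms}\label{s_norms}
For $1\leq p\leq\infty$, we write $|\cdot|_p$ for the vector $p$-norm and $p'$ for the dual exponent, $1/p+1/p'=1$.
The Schatten norm $\sn{X}_p$ is the $p$-norm of the vector of singular values.
Special cases are the nuclear norm $\|X\|_*=\sn{X}_1$, the Frobenius norm $\|X\|_F=\sn{X}_2$,
and the two-norm $\|X\|_2=\sn{X}_\infty$.

We use the following facts from \cite[Chapters II and IV]{Bhatia}.
\begin{itemize}
\item \emph{H\"older's inequality:} $\sn{XY}_p\leq\sn{X}_r\,\sn{Y}_s$ if $1/p=1/r+1/s$.
\item \emph{Weak majorization:} If $a,b$ are non-negative, non-increasing vectors with
$\sum_{i\leq j}a_i\leq\sum_{i\leq j}b_i$ for all $j$, then $|a|_p\leq|b|_p$.
\item \emph{Pinching:} Deleting the off-diagonal blocks of a symmetrically partitioned matrix does not increase a Schatten norm.
\item \emph{Truncation:} $\|X\|_{F,j}\equiv(\sigma_1(X)^2+\cdots+\sigma_j(X)^2)^{1/2}$ is a unitarily invariant norm.
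\end{itemize}

The case $p<2$ relies on one deeper result.

\begin{theorem}[Epstein \cite{Epstein}, see also Theorem 1.1 in \cite{CL}]\label{t_epstein}
For a fixed matrix $K$ and $1\leq\kappa<\infty$, the function
$X\mapsto\tr\big((K^TX^{1/\kappa}K)^{\kappa}\big)$ is concave on the positive semi-definite matrices.
\end{theorem}

The theorem is usually stated for square $K$. We apply it to a tall $K$, which can be padded with zero columns.

\subsection{Pairs of Subspaces}\label{s_cs}
The thin CS decomposition \cite[Section 2.5]{GVL} can be phrased as follows.

\begin{lemma}\label{l_cs}
Let $\mathcal{X},\mathcal{Z}\subset\real^d$ be subspaces with $\dim\mathcal{Z}=k$, $\dim\mathcal{X}\geq k$ and $\dim\mathcal{X}^\perp\geq k$. Then
$$\mathcal{Z}=\range(XC+X'S),$$
where $X,X'\in\real^{d\times k}$ have orthonormal columns in $\mathcal{X}$ and $\mathcal{X}^\perp$, respectively,
and $C,S$ are non-negative diagonal matrices with $C^2+S^2=I_k$.
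\end{lemma}

\subsection{Highlights of the Main Results}\label{s_high}
There are three results: an upper bound in terms of a $3\times2$ example (Section~\ref{s_h1}),
a matching lower bound for all bases (Section~\ref{s_h2}),
and the best constants in bounds of the form (\ref{e_old}) (Section~\ref{s_h3}).
The error is measured in the Schatten $p$-norm, and the perturbation in a Schatten $q$-norm with $q\geq p$.

\subsubsection{An example that bounds the error}\label{s_h1}
For $w,x,y,z\geq0$ consider
\begin{equation}\label{e_ex}
A=\begin{pmatrix}w&0\\0&w+x+z\\-y&0\end{pmatrix},\qquad
E=\begin{pmatrix}x&0\\0&-z\\y&0\end{pmatrix},\qquad
\hA=(w+x)\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.
\end{equation}
The first coordinate vector is a dominant left singular vector of $\hA$.
With this choice, $QA$ has singular values $y$ and $w+x+z$.
The optimal rank-one error is at most $\sqrt{w^2+y^2}$, and $E$ has singular values $\sqrt{x^2+y^2}$ and $z$.
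This suggests a scalar optimization problem.

\begin{definition}\label{d_omega}
For $1\leq p\leq q\leq\infty$ and $\eta,\epsilon\geq0$, let $\omega_{p,q}(\eta,\epsilon)$ be the maximum of
$|(y,\ w+x+z)|_p$ over all $w,x,y,z\geq0$ with
$$\sqrt{w^2+y^2}\leq\eta,\qquad \big|\big(\sqrt{x^2+y^2},\ z\big)\big|_q\leq\epsilon.$$
\end{definition}

Only the leading singular values of $E$ will matter, so we measure the perturbation by
$$e_{p,q}(E)\equiv\begin{cases}k^{1/p-1/q}\,\sn{E_{2k}}_q&\text{if } q<\infty,\\ \sn{E_k}_p&\text{if } q=\infty.\end{cases}$$
In both cases $e_{p,q}(E)\leq k^{1/p-1/q}\,\sn{E}_q$.

\begin{mytheorem}[Upper bound]\label{t_1}
Let $A,E\in\real^{m\times n}$ and $1\leq p\leq q\leq\infty$. If $\sn{A-A_k}_p\leq\eta$ and $e_{p,q}(E)\leq\epsilon$, then
$$\sn{(I-\hU_k\hU_k^T)A}_p\ \leq\ \omega_{p,q}(\eta,\epsilon).$$
For $p\geq2$ the right side equals $\eta+2^{1-1/q}\,\epsilon$.
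\end{mytheorem}

\begin{proof}
This is Theorem~\ref{t_large} for $p\geq2$, and Theorem~\ref{t_small} for $p<2$.
\end{proof}

Theorem~\ref{t_1} puts no restriction on the rank of $A$, its singular value gaps, or the size of $E$.
If $\rank(A)=k$, then $\eta=0$ forces $w=y=0$, and the bound for $q=p$ is $2^{1-1/p}\,\sn{E_{2k}}_p$.
This never exceeds the bound (\ref{e_lhz}).

\subsubsection{No basis has a better worst case}\label{s_h2}
A method that sees only $\hA$ cannot improve on Theorem~\ref{t_1}, even if it is told $p$, $q$, $\eta$ and $\epsilon$.

\begin{mytheorem}[Lower bound]\label{t_2}
Let $m\geq3k$, $n\geq2k$, $1\leq p\leq q\leq\infty$, and $\eta,\epsilon\geq0$.
There is a matrix $\hA\in\real^{m\times n}$ with the following property.
For every $Z\in\real^{m\times k}$ with orthonormal columns, there is a splitting $\hA=A+E$ with
$$\sn{A-A_k}_p\leq\eta,\qquad k^{1/p-1/q}\,\sn{E}_q\leq\epsilon,\qquad
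\sn{(I-ZZ^T)A}_p\ \geq\ \omega_{p,q}(\eta,\epsilon).$$
\end{mytheorem}

\begin{proof}
See Section~\ref{s_construct}.
\end{proof}

The choice $Z=\hU_k$ shows that, in these dimensions, the bound in Theorem~\ref{t_1} is attained for every $\eta$ and $\epsilon$.
Thus $\omega_{p,q}$ is the exact minimax error, and dominant singular vectors achieve it.

\subsubsection{Best constants}\label{s_h3}
Comparing $\omega_{p,q}$ with linear functions gives the sharp form of (\ref{e_old}).

\begin{mytheorem}[Best constants]\label{t_3}
Let $A,E\in\real^{m\times n}$ and $1\leq p\leq q\leq\infty$. Then
\begin{equation}\label{e_new}
\sn{(I-\hU_k\hU_k^T)A}_p\ \leq\ \sn{A-A_k}_p+c_{p,q}\;k^{1/p-1/q}\,\sn{E}_q,
\end{equation}
where
$$c_{p,q}\equiv\begin{cases}
2^{1-1/q}&\text{if } p\geq2,\\[2pt]
\displaystyle\max_{0\leq b\leq1}\big|\big(\sqrt{b^2+d(b)^2},\ b\big)\big|_{q'}&\text{if } 1<p<2,\\[6pt]
|(\sqrt2,\,1)|_{q'}&\text{if } p=1,
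\end{cases}$$
and $d(b)\equiv(1-b^{p'})^{1/p'}-(1-b^2)^{1/2}$. For every $p<2$ one has $c_{p,q}>2^{1-1/q}$.

If $m\geq3k$ and $n\geq2k$, then (\ref{e_new}) fails for every smaller constant,
even if $\hU_k$ is replaced by any other $m\times k$ orthonormal basis that is a function of $A+E$.
\end{mytheorem}

\begin{mycorollary}[Same norm for error and perturbation]\label{c_1}
For $m\geq3k$ and $n\geq2k$, the smallest constant that can replace $2$ in (\ref{e_old}) is $c_p\equiv c_{p,p}$. It satisfies
$$c_1=\sqrt2,\qquad 2^{1-1/p}<c_p<\sqrt2\quad(1<p<2),\qquad c_p=2^{1-1/p}\quad(2\leq p\leq\infty).$$
\end{mycorollary}

\begin{proof}
Theorem~\ref{t_3} and Corollary~\ref{c_1} are proved in Section~\ref{s_const}.
\end{proof}

Hence the two-norm bound \cite[Corollary 2]{DI} is optimal, and the two-norm is the only Schatten norm that requires the factor $2$.
The constant is not monotone in $p$. For instance, $c_1=c_2=\sqrt2$, while $c_{4/3}\approx1.206$.
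To our knowledge, the sharp bounds for $p<\infty$ and matrices of arbitrary rank are new.

\begin{myremark}[Special cases and scope]\label{r_1}\normalfont\
\begin{itemize}
\item In the Frobenius and nuclear norms, Theorem~\ref{t_3} gives
\begin{align*}
\|QA\|_F-\|A-A_k\|_F&\leq\min\big\{\sqrt2\,\|E\|_F,\ \ 2\sqrt k\,\|E\|_2\big\},\\
\|QA\|_*-\|A-A_k\|_*&\leq\min\big\{\sqrt2\,\|E\|_*,\ \ \sqrt{3k}\,\|E\|_F,\ \ (1+\sqrt2)\,k\,\|E\|_2\big\}.
\end{align*}
\item The natural extension of (\ref{e_lhz}) to arbitrary rank is $\sn{QA}_p\leq\sn{A-A_k}_p+2\,\sn{E_k}_p$.
By Theorems~\ref{t_1} and~\ref{t_3}, it holds for all matrices if and only if $p\geq2$.
For example, (\ref{e_ex}) with $(w,x,y,z)=(4,4,3,5)$ has $\|A-A_1\|_*=\|E\|_2=5$, but $\|QA\|_*=16$.
\item The tie between the singular values of $\hA$ in (\ref{e_ex}) is not essential.
An arbitrarily small increase of the $(1,1)$ element of $E$ makes the dominant subspace unique and leaves the error unchanged.
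\item The lower bounds concern deterministic choices of exactly $k$ basis vectors.
We make no claim of sharpness for $q<p$, for $m<3k$, or for $n<2k$.
\end{itemize}
\end{myremark}

\section{Upper bounds for the approximation error}\label{s_upper}
We express the dominance of $\hU_k$ through two relations between blocks of columns (Section~\ref{s_basis}).
For $p\geq2$ these lead to a Frobenius norm bound, which extends by majorization (Section~\ref{s_large}).
For $p<2$ they lead to a weighted bound in terms of four scalars (Section~\ref{s_reduce}),
after which it remains to choose the weights (Section~\ref{s_small}).

\subsection{A basis for the two dominant right subspaces}\label{s_basis}
Appending zero columns to $A$ and $E$ affects neither $P$ nor any of the norms, so assume $n>2k$.
Apply Lemma~\ref{l_cs} with $\mathcal{X}=\range(V_k)^\perp$ and $\mathcal{Z}=\range(\hV_k)$.
This gives an orthogonal matrix $W=\begin{pmatrix}W_1&W_2&W_3\end{pmatrix}$, with blocks of $k$, $k$ and $n-2k$ columns, such that
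$$\range(V_k)=\range(W_2),\qquad\range(\hV_k)=\range(W_1C+W_2S).$$
Abbreviate
$$N\equiv\begin{pmatrix}AW_1&AW_3\end{pmatrix},\qquad R\equiv\begin{pmatrix}EW_1&EW_2\end{pmatrix},\qquad H\equiv Q\hA W_2.$$
The matrices $N$ and $A-A_k$ have the same non-zero singular values.
Deleting columns from $EW$ does not increase its singular values, so
\begin{equation}\label{e_R}
\sn{R}_q\leq\sn{E_{2k}}_q,\qquad\sn{EW_i}_p\leq\sn{E_k}_p,\quad i=1,2.
\end{equation}

\begin{lemma}\label{l_rel}
With the above notation,
\begin{align}
Q\hA W_1\,C+H\,S&=0,\label{e_a}\\
H^TH&\preceq(P\hA W_1)^T(P\hA W_1).\label{e_b}
\end{align}
\end{lemma}

\begin{proof}
Equation (\ref{e_a}) restates $Q\hA\hV_k=0$.
For (\ref{e_b}), set $\mu\equiv\sigma_k(\hA)$ and
$\Pi\equiv\hV_k\hV_k^T=(W_1C+W_2S)(W_1C+W_2S)^T$.
The SVD of $\hA$ shows that $\hA^TQ\hA\preceq\mu^2(I-\Pi)$ and $\mu^2\,\Pi\preceq\hA^TP\hA$. Therefore
$$H^TH\preceq\mu^2\,W_2^T(I-\Pi)W_2=\mu^2C^2=\mu^2\,W_1^T\Pi W_1\preceq W_1^T\hA^TP\hA W_1.\qedhere$$
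\end{proof}

\subsection{Approximation errors for $p\geq2$}\label{s_large}
We begin with the Frobenius norm (Lemma~\ref{l_frob}), keeping track of how many singular values of $E$ are involved.
This count is what allows the passage to larger $p$ (Theorem~\ref{t_large}).

\begin{lemma}[Frobenius norm]\label{l_frob}
With $\ell\equiv\min\{k,m-k\}$,
$$\|QA\|_F\leq\|A-A_k\|_F+\sqrt2\,\|E\|_{F,2\ell}.$$
\end{lemma}

\begin{proof}
Set $K\equiv H(P\hA W_1)^\dagger$, where $\dagger$ denotes the Moore-Penrose inverse.
By (\ref{e_b}) we have $H=KP\hA W_1$ and $\|K\|_2\leq1$. Since $QAW_2=H-QEW_2$,
$$QAW=\begin{pmatrix}QAW_1&KPAW_1&QAW_3\end{pmatrix}+\begin{pmatrix}0&KPEW_1-QEW_2&0\end{pmatrix}.$$

\paragraph{First summand}
Its squared Frobenius norm is at most
$$\|QAW_1\|_F^2+\|PAW_1\|_F^2+\|AW_3\|_F^2=\|N\|_F^2=\|A-A_k\|_F^2.$$

\paragraph{Second summand}
Its Frobenius norm is at most $\sqrt2\,\|T\|_F$, where $T\equiv\diag(KPEW_1,\,QEW_2)$.
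Both $K$ and $QEW_2$ have rank at most $\ell$, so $\|T\|_F=\|T\|_{F,2\ell}$.
Because $\|K\|_2\leq1$ and $PQ=0$, each singular value of $T$ is at most the corresponding one of
$$\begin{pmatrix}PEW_1&QEW_2\end{pmatrix}=\tfrac12\big(R+(P-Q)\,R\,\diag(I_k,-I_k)\big).$$
The matrix $P-Q$ is orthogonal, hence $\|T\|_{F,2\ell}\leq\|R\|_{F,2\ell}\leq\|E\|_{F,2\ell}$.
\end{proof}

\begin{theorem}\label{t_large}
For $2\leq p\leq\infty$,
\begin{equation}\label{e_large}
\sn{QA}_p\leq\sn{A-A_k}_p+2^{1-1/p}\,\sn{E_{2k}}_p,
\end{equation}
and Theorem~\ref{t_1} holds.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l_frob} to a sequence of smaller problems.

\paragraph{1. Partial sums}
Fix $1\leq j\leq m-k$. Let $Y\in\real^{m\times j}$ contain $j$ dominant left singular vectors of $QA$,
chosen in $\range(Q)$, and set $X\equiv\begin{pmatrix}\hU_k&Y\end{pmatrix}$.
The matrix $X^T\hA\hA^TX$ is block diagonal. Its leading block is $\diag(\sigma_1(\hA)^2,\ldots,\sigma_k(\hA)^2)$,
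and its trailing block has two-norm at most $\sigma_{k+1}(\hA)^2$.
Thus the first $k$ coordinate vectors are dominant left singular vectors of $X^T\hA$.

Apply Lemma~\ref{l_frob} to $X^TA$ and $X^TE$. These matrices have $k+j$ rows,
and their singular values do not exceed those of $A$ and $E$. The result is
$$\Big(\sum_{i\leq j}\sigma_i(QA)^2\Big)^{1/2}\leq\Big(\sum_{i\leq j}\sigma_{k+i}(A)^2\Big)^{1/2}+\Big(\sum_{i\leq j}u_i\Big)^{1/2},$$
where $u_i\equiv2\,(\sigma_{2i-1}(E)^2+\sigma_{2i}(E)^2)$ for $i\leq k$, and $u_i\equiv0$ for $i>k$.

\paragraph{2. Majorization}
For $a,b\geq0$ one has $(a+b)^2=\inf_{0<\lambda<1}\{a^2/\lambda+b^2/(1-\lambda)\}$. Hence, for each $0<\lambda<1$,
$$\sum_{i\leq j}\sigma_i(QA)^2\leq\sum_{i\leq j}\Big(\frac{\sigma_{k+i}(A)^2}{\lambda}+\frac{u_i}{1-\lambda}\Big),\qquad1\leq j\leq m-k.$$
Weak majorization and the triangle inequality in the $p/2$-norm give
$$\sn{QA}_p^2\leq\frac{\sn{A-A_k}_p^2}{\lambda}+\frac{|u|_{p/2}}{1-\lambda}.$$
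H\"older's inequality, applied to each $u_i$, yields $|u|_{p/2}\leq2^{2-2/p}\,\sn{E_{2k}}_p^2$.
Taking the infimum over $\lambda$ proves (\ref{e_large}).

\paragraph{3. Comparison with $\omega_{p,q}$}
From $\sn{E_{2k}}_p\leq(2k)^{1/p-1/q}\sn{E_{2k}}_q$ and $\sn{E_{2k}}_p\leq2^{1/p}\sn{E_k}_p$
we see that the right side of (\ref{e_large}) is at most $\eta+2^{1-1/q}\epsilon$.
This number equals $\omega_{p,q}(\eta,\epsilon)$. Indeed, every feasible point in Definition~\ref{d_omega} satisfies
$$|(y,\,w+x+z)|_p\leq|(y,w)|_2+x+z\leq\eta+2^{1-1/q}\epsilon,$$
with equality for $w=\eta$, $y=0$ and $x=z=2^{-1/q}\epsilon$.
\end{proof}

\subsection{Weighted norms, and reduction to four scalars}\label{s_reduce}
For the remainder of Section~\ref{s_upper} let $1\leq p<2$ and
$$\kappa\equiv\frac{p}{2-p}\geq1,\qquad\text{so that}\qquad\frac1p=\frac12+\frac1{2\kappa}.$$
We measure $N$ and $R$ in weighted Frobenius norms, and show that the error is dominated by an instance of (\ref{e_ex})
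of the same weighted size. The main step combines Epstein's theorem with an average over sign changes.
This way of exploiting concavity is known from quantum information theory, see \cite[Section 3]{CL},
where the averaging is credited to Uhlmann.

\begin{theorem}\label{t_reduce}
Let $F\in\real^{(n-k)\times(n-k)}$ and $G\in\real^{2k\times2k}$ be positive definite, and set
$$f\equiv\sn{F}_\kappa,\qquad\tau\equiv\tr(NF^{-1}N^T)+\tr(RG^{-1}R^T).$$
Then there are $g,h>0$ and $w,x,y,z\geq0$ with
\begin{equation}\label{e_reduce}
\sn{QA}_p\leq|(y,\,w+x+z)|_p,\qquad\frac{w^2+y^2}{f}+\frac{x^2+y^2}{g}+\frac{z^2}{h}=\tau,
\end{equation}
and with the following two properties.
\begin{enumerate}
\item[(i)] $|(g,h)|_\nu\leq k^{1/\kappa-1/\nu}\,\sn{G}_\nu$ for all $\kappa\leq\nu<\infty$.
\item[(ii)] If $G=\diag(G_{11},G_{22})$ with $k\times k$ blocks, then $g=\sn{G_{11}}_\kappa$ and $h=\sn{G_{22}}_\kappa$.
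\end{enumerate}
\end{theorem}

\begin{proof}
We factor the error, and bound the two factors separately.

\paragraph{0. Set up}
For diagonal $L_1,L_2\in\real^{k\times k}$, to be chosen in Step 3, define
$$M\equiv\begin{pmatrix}QN&QR&H\end{pmatrix}=\begin{pmatrix}QAW_1&QAW_3&QEW_1&QEW_2&H\end{pmatrix},$$
$$B\equiv\begin{pmatrix}I_k&0&0\\0&0&I_{n-2k}\\0&0&0\\0&-I_k&0\\0&I_k&0\end{pmatrix}
-\begin{pmatrix}C\\0\\C\\0\\S\end{pmatrix}\begin{pmatrix}L_1&L_2&0\end{pmatrix}.$$
By (\ref{e_a}), the matrix $M$ annihilates the second term of $B$. Hence $MB=QAW$ for all $L_1,L_2$.
Let $F_{11}$ and $G_{11}$ be the leading $k\times k$ blocks of $F$ and $G$, and set
$$D=D(F,G)\equiv\diag(F,\ G,\ F_{11}+G_{11}).$$
H\"older's inequality for the product $(MD^{-1/2})(D^{1/2}B)$ gives
\begin{equation}\label{e_holder}
\sn{QA}_p^2\leq\tr(MD^{-1}M^T)\;\sn{B^TDB}_\kappa.
\end{equation}

\paragraph{1. First factor}
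Let $u\in\real^{n-k}$ and $v\in\real^{2k}$ have leading parts $u_1,v_1\in\real^k$.
For every $\xi\in\real^k$, completing the square with $\xi$ padded by zeros shows
$$2\,\xi^Tu_1-\xi^TF_{11}\xi\leq u^TF^{-1}u,\qquad 2\,\xi^Tv_1-\xi^TG_{11}\xi\leq v^TG^{-1}v.$$
Add the inequalities and maximize over $\xi$,
$$(u_1+v_1)^T(F_{11}+G_{11})^{-1}(u_1+v_1)\leq u^TF^{-1}u+v^TG^{-1}v.$$
If $u^T$ and $v^T$ are corresponding rows of $PN$ and $PR$, then $(u_1+v_1)^T$ is the corresponding row of $P\hA W_1$.
Sum over the rows and use (\ref{e_b}),
$$\tr\big(H(F_{11}+G_{11})^{-1}H^T\big)\leq\tr(PNF^{-1}N^TP)+\tr(PRG^{-1}R^TP).$$
The blocks $QN$ and $QR$ of $M$ contribute the same two traces with $Q$ in place of $P$. Therefore
\begin{equation}\label{e_first}
\tr(MD^{-1}M^T)\leq\tau.
\end{equation}

\paragraph{2. Second factor, decoupling}
For positive definite $X$ and $Y$ let
$$\phi(X,Y)\equiv\tr\Big(\big(B^T\,D(X^{1/\kappa},Y^{1/\kappa})\,B\big)^\kappa\Big).$$
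There is a fixed matrix $\Gamma$ of zeros and ones with $D(F,G)=\Gamma^T\diag(F,G,F,G)\,\Gamma$ for all $F,G$.
Theorem~\ref{t_epstein}, applied to $K=\Gamma B$ and the argument $\diag(X,Y,X,Y)$, shows that $\phi$ is jointly concave.

Let $\Delta_1$ and $\Delta_3$ be diagonal matrices of orders $k$ and $n-2k$ with diagonal elements $\pm1$.
Conjugate $X$ by $\diag(\Delta_1,\Delta_3)$, and $Y$ by $\diag(\Delta_1,\Delta_1)$.
This conjugates $D$ by $\Delta\equiv\diag(\Delta_1,\Delta_3,\Delta_1,\Delta_1,\Delta_1)$.
All non-zero blocks of $B$ are diagonal, so $\Delta B=B\diag(\Delta_1,\Delta_1,\Delta_3)$, and $\phi$ does not change.

Define $\bar F$ and $\bar G$ by letting $(\bar F^\kappa,\bar G^\kappa)$ be the average of $(F^\kappa,G^\kappa)$ over all these conjugations.
Concavity and invariance imply $\phi(F^\kappa,G^\kappa)\leq\phi(\bar F^\kappa,\bar G^\kappa)$, that is,
\begin{equation}\label{e_avg}
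\sn{B^TD(F,G)B}_\kappa\leq\sn{B^TD(\bar F,\bar G)B}_\kappa.
\end{equation}
The averaged weights do not depend on $L_1,L_2$.
The first one is diagonal, $\bar F=\diag(f_1,\ldots,f_{n-k})$ with $\sum_if_i^\kappa=f^\kappa$.
The second one is a direct sum of positive definite $2\times2$ blocks $\bar G_i$, located in rows and columns $i$ and $k+i$.

\paragraph{3. Second factor, choice of $L_1$ and $L_2$}
Up to a permutation, $B^TD(\bar F,\bar G)B$ is the direct sum of the scalars $f_{k+1},\ldots,f_{n-k}$ and of $k$ matrices of order two.
The $i$th of these is the matrix $\Sigma$ in Lemma~\ref{l_two}, for the data $f_i$, $\bar G_i$, $C_{ii}$, $S_{ii}$
and the vector $l=((L_1)_{ii},(L_2)_{ii})^T$.
Choose $l$ as in that lemma, and let $g_i,h_i$ be the numbers it associates with $\bar G_i$.
With $g_i=h_i=0$ for $i>k$,
$$\sn{B^TD(\bar F,\bar G)B}_\kappa^\kappa\leq\sum_i\Big(\frac{f_ig_i}{f_i+g_i}\Big)^\kappa+\sum_i(f_i+g_i+h_i)^\kappa.$$
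Set
$$g\equiv\Big(\sum_ig_i^\kappa\Big)^{1/\kappa},\qquad h\equiv\Big(\sum_ih_i^\kappa\Big)^{1/\kappa},\qquad
r\equiv\frac{fg}{f+g},\qquad s\equiv f+g+h.$$
By the triangle inequality, the second sum is at most $s^\kappa$.
For the first sum, use $f_ig_i/(f_i+g_i)\leq\theta^2f_i+(1-\theta)^2g_i$, which holds for all real $\theta$.
With $\theta=g/(f+g)$, the triangle inequality bounds the first sum by $(\theta^2f+(1-\theta)^2g)^\kappa=r^\kappa$.
Together with (\ref{e_holder})--(\ref{e_avg}) this gives
\begin{equation}\label{e_psi}
\sn{QA}_p^2\leq\tau\,(r^\kappa+s^\kappa)^{1/\kappa}.
\end{equation}

\paragraph{4. The four scalars}
Define $\lambda\geq0$ by $\lambda^2(r^\kappa+s^\kappa)=\tau$, and set
$$y\equiv\lambda\,r^{1/(2-p)},\qquad(w,x,z)\equiv\lambda\,s^{1/(2-p)}\,\Big(\frac fs,\frac gs,\frac hs\Big).$$
Since $2/(2-p)=\kappa+1$, the sum in (\ref{e_reduce}) equals
$$\frac{y^2}{r}+\frac{w^2}{f}+\frac{x^2}{g}+\frac{z^2}{h}=\lambda^2(r^\kappa+s^\kappa)=\tau.$$
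Since $2/p=1+1/\kappa$, the quantity $|(y,w+x+z)|_p^2=\lambda^2(r^\kappa+s^\kappa)^{2/p}$ equals the right side of (\ref{e_psi}).

\paragraph{5. Properties of $g$ and $h$}
H\"older's inequality for vectors of length $k$ and Lemma~\ref{l_two} give
$$|(g,h)|_\nu\leq k^{1/\kappa-1/\nu}\Big(\sum_{i\leq k}(g_i^\nu+h_i^\nu)\Big)^{1/\nu}\leq k^{1/\kappa-1/\nu}\,\sn{\bar G}_\nu.$$
Because $\bar G^\kappa$ is an average of orthogonal conjugates of $G^\kappa$, we have
$\sn{\bar G^\kappa}_{\nu/\kappa}\leq\sn{G^\kappa}_{\nu/\kappa}$. This means $\sn{\bar G}_\nu\leq\sn{G}_\nu$ and proves (i).

In case (ii), all $\bar G_i$ are diagonal. Then $g_i^\kappa$ and $h_i^\kappa$ are the $i$th diagonal elements
of $G_{11}^\kappa$ and $G_{22}^\kappa$, and summing over $i$ proves (ii).
\end{proof}

\subsection{Approximation errors for $p<2$}\label{s_small}
A Schatten norm with exponent below two is an optimally weighted Frobenius norm.
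We record this standard fact in the form needed here (Lemma~\ref{l_weight}, compare \cite[Lemma 2.2]{CL}),
and then scale the weights with the Lagrange multipliers of the scalar problem (Theorem~\ref{t_small}).

\begin{lemma}\label{l_weight}
Let $1\leq q<2$, $\nu\equiv q/(2-q)$, $\sn{X}_q<\xi$, and $t>0$.
Then there is a positive definite $G$ with $\sn{G}_\nu=t$ and $\tr(XG^{-1}X^T)\leq\xi^2/t$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $Y\equiv X^TX+\delta I$ satisfies $\tr(Y^{q/2})=\xi^q$, and set $G\equiv t\,\xi^{q-2}\,Y^{1-q/2}$.
Then $\tr(G^\nu)=t^\nu$ and $\tr(XG^{-1}X^T)\leq\tr(YG^{-1})=\xi^2/t$.
\end{proof}

\begin{theorem}\label{t_small}
Let $1\leq p<2$ and $p\leq q\leq\infty$. If $\sn{A-A_k}_p\leq\eta$ and $e_{p,q}(E)\leq\epsilon$, then
$\sn{QA}_p\leq\omega_{p,q}(\eta,\epsilon)$.
\end{theorem}

\begin{proof}
By compactness, $\omega_{p,q}(\eta+\delta,\epsilon+\delta)\to\omega_{p,q}(\eta,\epsilon)$ as $\delta\downarrow0$.
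We may therefore assume the strict inequalities $\sn{N}_p<\eta$ and $e_{p,q}(E)<\epsilon$.

\paragraph{0. Multipliers}
Rewrite Definition~\ref{d_omega} in the variables $(t_1,t_2,t_3,t_4)=(w^p,x^p,y^p,z^p)$.
Then $\Omega(a,b)\equiv\omega_{p,q}(a^{1/p},b^{1/p})^p$ is the maximum of
$$t_3+\big(t_1^{1/p}+t_2^{1/p}+t_4^{1/p}\big)^p\quad\text{subject to}\quad
|(t_1,t_3)|_{2/p}\leq a,\quad\big|\big(|(t_2,t_3)|_{2/p},\,t_4\big)\big|_{q/p}\leq b.$$
The objective is concave because $p\geq1$. The constraints are convex because $2/p\geq1$ and $q/p\geq1$.
Hence $\Omega$ is concave on $a,b\geq0$, and it is homogeneous of degree one.
A supporting plane at the interior point $(\eta^p,\epsilon^p)$ supplies $\alpha,\beta$ with
\begin{equation}\label{e_support}
\Omega(a,b)\leq\alpha a+\beta b\quad\text{for all } a,b\geq0,\qquad\omega_{p,q}(\eta,\epsilon)^p=\alpha\eta^p+\beta\epsilon^p.
\end{equation}
Both multipliers are positive, since $\Omega(1,0)>0$ and $\Omega(0,1)>0$.

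We also need a consequence of the inequality $t^p\leq1+\frac p2(t^2-1)$ for $t\geq0$. For $a_i>0$ and $r_i\geq0$,
\begin{equation}\label{e_mean}
\sum_ia_ir_i^2\leq\sum_ia_i\qquad\Longrightarrow\qquad\sum_ia_ir_i^p\leq\sum_ia_i.
\end{equation}

\paragraph{1. The case $q<2$}
Set $\nu\equiv q/(2-q)\geq\kappa$ and $\rho\equiv k^{1/p-1/q}$, so that $k^{1/\kappa-1/\nu}=\rho^2$.
By (\ref{e_R}), $\sn{R}_q<\epsilon/\rho$. Lemma~\ref{l_weight} provides $F$ and $G$ with
$$\sn{F}_\kappa=\frac{\eta^{2-p}}{\alpha},\qquad\sn{G}_\nu=\frac{\epsilon^{2-p}}{\beta\rho^2},\qquad\tau\leq\alpha\eta^p+\beta\epsilon^p.$$
Take $g,h,w,x,y,z$ from Theorem~\ref{t_reduce}, and abbreviate
$\tilde\eta\equiv\sqrt{w^2+y^2}$ and $\tilde\epsilon\equiv|(\sqrt{x^2+y^2},z)|_q$.
H\"older's inequality and property (i) imply
$$\tilde\epsilon^{\,2}\leq\Big(\frac{x^2+y^2}{g}+\frac{z^2}{h}\Big)\,|(g,h)|_\nu
\leq\Big(\frac{x^2+y^2}{g}+\frac{z^2}{h}\Big)\,\frac{\epsilon^{2-p}}{\beta}.$$
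Thus (\ref{e_reduce}) gives
$$\alpha\eta^p\,(\tilde\eta/\eta)^2+\beta\epsilon^p\,(\tilde\epsilon/\epsilon)^2\leq\tau\leq\alpha\eta^p+\beta\epsilon^p.$$
Now (\ref{e_reduce}), (\ref{e_support}) and (\ref{e_mean}) yield
$$\sn{QA}_p^p\leq\Omega(\tilde\eta^p,\tilde\epsilon^{\,p})\leq\alpha\tilde\eta^p+\beta\tilde\epsilon^{\,p}
\leq\alpha\eta^p+\beta\epsilon^p=\omega_{p,q}(\eta,\epsilon)^p.$$

\paragraph{2. The case $q\geq2$}
Here the two blocks of $R$ can be treated separately, because
$$\big|\big(\sn{EW_1}_p,\ \sn{EW_2}_p\big)\big|_q\leq e_{p,q}(E).$$
For $q=\infty$ this is (\ref{e_R}). For $q<\infty$ it follows from (\ref{e_R}), from $\sn{EW_i}_p\leq k^{1/p-1/q}\sn{EW_i}_q$, and from
$\sn{EW_1}_q^q+\sn{EW_2}_q^q\leq\sn{R}_q^q$, which is the pinching inequality for $R^TR$ in the Schatten $q/2$-norm.
Hence there are $\epsilon_i>\sn{EW_i}_p$ with $|(\epsilon_1,\epsilon_2)|_q\leq\epsilon$.

Replace the second constraint in Definition~\ref{d_omega} by the two constraints $\sqrt{x^2+y^2}\leq\epsilon_1$ and $z\leq\epsilon_2$.
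This does not increase the maximum. The argument in Step 0, now with three constraints, supplies $\alpha,\beta,\gamma>0$ with
$\alpha\eta^p+\beta\epsilon_1^p+\gamma\epsilon_2^p\leq\omega_{p,q}(\eta,\epsilon)^p$ and
\begin{equation}\label{e_support3}
|(y,\,w+x+z)|_p^p\leq\alpha\,(w^2+y^2)^{p/2}+\beta\,(x^2+y^2)^{p/2}+\gamma\,z^p\quad\text{for all } w,x,y,z\geq0.
\end{equation}
Lemma~\ref{l_weight}, with exponent $p$, provides $F$ and $G=\diag(G_{11},G_{22})$ with
$$\sn{F}_\kappa=\frac{\eta^{2-p}}{\alpha},\quad\sn{G_{11}}_\kappa=\frac{\epsilon_1^{2-p}}{\beta},\quad
\sn{G_{22}}_\kappa=\frac{\epsilon_2^{2-p}}{\gamma},\quad\tau\leq\alpha\eta^p+\beta\epsilon_1^p+\gamma\epsilon_2^p.$$
By property (ii), the scalars from Theorem~\ref{t_reduce} satisfy
$$\alpha\eta^p\,\frac{w^2+y^2}{\eta^2}+\beta\epsilon_1^p\,\frac{x^2+y^2}{\epsilon_1^2}+\gamma\epsilon_2^p\,\frac{z^2}{\epsilon_2^2}
=\tau\leq\alpha\eta^p+\beta\epsilon_1^p+\gamma\epsilon_2^p.$$
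Then (\ref{e_reduce}), (\ref{e_support3}) and (\ref{e_mean}) give
$\sn{QA}_p^p\leq\alpha\eta^p+\beta\epsilon_1^p+\gamma\epsilon_2^p\leq\omega_{p,q}(\eta,\epsilon)^p$.
\end{proof}

\section{Lower bounds and best constants}\label{s_lower}
We align $k$ copies of (\ref{e_ex}) with an arbitrary basis (Section~\ref{s_construct}),
and then compute the constants from the scalar problem (Section~\ref{s_const}).

\subsection{One perturbed matrix for all bases}\label{s_construct}
The matrix $\hA$ below has $2k$ equal non-zero singular values, so that any $k$-dimensional basis misses $k$ dominant directions completely.
A basis can still tilt out of $\range(\hA)$, and the first step of the proof ensures that this does not help.

\begin{proof}[Proof of Theorem~\ref{t_2}]
Let $(w,x,y,z)$ be a maximizer in Definition~\ref{d_omega}.

\paragraph{1. We may assume $y\leq w$}
If $y>w$, exchange $y$ and $w$. Both constraints continue to hold.
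The pair $(y,w+x+z)$ turns into $(w,y+x+z)$, which has the same sum and a largest element at least as large.
By weak majorization its $p$-norm is no smaller.

\paragraph{2. Construction}
Set
$$\hA\equiv k^{-1/p}\,(w+x)\begin{pmatrix}I_{2k}&0\\0&0\end{pmatrix}\in\real^{m\times n},$$
and let $\mathcal{X}\subset\real^m$ be spanned by the first $2k$ coordinate vectors.
Given $Z$, Lemma~\ref{l_cs} applies because $m\geq3k$.
It yields $X_1,X_2,X_3\in\real^{m\times k}$, whose $3k$ columns are orthonormal, with
$$\range\begin{pmatrix}X_1&X_2\end{pmatrix}=\mathcal{X},\qquad\range(Z)=\range(X_1C+X_3S).$$
For $i=1,2$, let $Y_i\in\real^{n\times k}$ agree with $X_i$ in the first $2k$ rows and be zero elsewhere.
Then $\hA=k^{-1/p}(w+x)(X_1Y_1^T+X_2Y_2^T)=A+E$, where
\begin{align*}
A&\equiv k^{-1/p}\,\big((wX_1-yX_3)\,Y_1^T+(w+x+z)\,X_2Y_2^T\big),\\
E&\equiv k^{-1/p}\,\big((xX_1+yX_3)\,Y_1^T-z\,X_2Y_2^T\big).
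\end{align*}

\paragraph{3. Constraints}
The second term of $A$ has rank at most $k$, and the first one has Schatten $p$-norm $\sqrt{w^2+y^2}$. Hence $\sn{A-A_k}_p\leq\eta$.
Apart from zeros, the singular values of $k^{1/p}E$ are $\sqrt{x^2+y^2}$ and $z$, each $k$ times.
Hence $k^{1/p-1/q}\sn{E}_q=|(\sqrt{x^2+y^2},z)|_q\leq\epsilon$.

\paragraph{4. Error}
The columns of $T\equiv\begin{pmatrix}X_1S-X_3C&X_2\end{pmatrix}$ are orthonormal and orthogonal to $\range(Z)$, and
$$T^TA\begin{pmatrix}Y_1&Y_2\end{pmatrix}=k^{-1/p}\,\diag\big(wS+yC,\ (w+x+z)\,I_k\big).$$
Step 1 implies $wS_{ii}+yC_{ii}\geq y\,(S_{ii}+C_{ii})\geq y$. Therefore
$$\sn{(I-ZZ^T)A}_p\geq\sn{T^TA}_p\geq|(y,\,w+x+z)|_p=\omega_{p,q}(\eta,\epsilon).\qedhere$$
\end{proof}

\subsection{Constants from the scalar problem}\label{s_const}
What remains is a calculation with Definition~\ref{d_omega}.

\begin{proof}[Proof of Theorem~\ref{t_3} and Corollary~\ref{c_1}]
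Let $c$ be the smallest number with $\omega_{p,q}(\eta,\epsilon)\leq\eta+c\,\epsilon$ for all $\eta,\epsilon\geq0$.
By Theorem~\ref{t_1}, the bound (\ref{e_new}) holds with the constant $c$.
By Theorem~\ref{t_2}, if $m\geq3k$ and $n\geq2k$, no basis determined by $A+E$ admits a smaller constant.
We must show that $c=c_{p,q}$. For $p\geq2$ this is contained in Theorem~\ref{t_1}, so let $p<2$.

\paragraph{1. The formula}
By homogeneity, $c$ is the supremum of
$$|(y,\,w+x+z)|_p-\sqrt{w^2+y^2}$$
over all $w,x,y,z\geq0$ with $|(\sqrt{x^2+y^2},z)|_q\leq1$. Duality gives
$$|(y,\,w+x+z)|_p=\max_{0\leq b\leq1}\big\{a(b)\,y+b\,(w+x+z)\big\},$$
where $a(b)\equiv(1-b^{p'})^{1/p'}$ for $p>1$, and $a(b)\equiv1$ for $p=1$. For fixed $b$ and $y$,
$$\sup_{w\geq0}\big\{bw-\sqrt{w^2+y^2}\big\}=-y\,\sqrt{1-b^2}.$$
This leaves $d(b)\,y+b\,x+b\,z$, where $d(b)=a(b)-\sqrt{1-b^2}$ is non-negative because $p'>2$.
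Maximize over $x,y,z$ with the Cauchy-Schwarz and H\"older inequalities,
$$c=\max_{0\leq b\leq1}\big|\big(\sqrt{b^2+d(b)^2},\ b\big)\big|_{q'}.$$
For $p=1$, the function $d$ is increasing with $d(1)=1$. Hence $c=|(\sqrt2,1)|_{q'}$, which exceeds $2^{1-1/q}$.

\paragraph{2. Strict lower bound for $1<p<2$}
For $b=1-\delta$ we have $d(b)\geq\delta^{1/p'}-\sqrt{2\delta}$.
Since $p'>2$, a sufficiently small $\delta>0$ gives $d(b)^2>4\delta=(2-b)^2-b^2$.
Then $\sqrt{b^2+d(b)^2}+b>2$, and H\"older's inequality implies $c>2^{1-1/q}$.

\paragraph{3. Strict upper bound for $1<p=q<2$}
From
$$|(y,\,w+x+z)|_p\leq w+|(y,x)|_p+z\leq w+2^{1/p-1/2}\sqrt{x^2+y^2}+z$$
we obtain $c_p\leq|(2^{1/p-1/2},1)|_{p'}<2^{1/p-1/2}\,2^{1/p'}=\sqrt2$.
\end{proof}

\appendix
\section{Blocks of Order Two}\label{s_app}
This appendix bounds the blocks that arise in Step 3 of the proof of Theorem~\ref{t_reduce}.
The important feature is that the bound does not depend on the angle represented by $c$ and $s$.

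\begin{lemma}\label{l_two}
Let $f>0$, let $G=(g_{ij})\in\real^{2\times2}$ be positive definite, and let $c^2+s^2=1$. Set
$$g\equiv g_{11}+\frac{g_{12}^2}{g_{11}},\qquad h\equiv g_{22}-\frac{g_{12}^2}{g_{11}},\qquad t\equiv f+g_{11},$$
$$D\equiv\diag(f,G,t),\qquad J\equiv\begin{pmatrix}1&0\\0&0\\0&-1\\0&1\end{pmatrix},\qquad b\equiv\begin{pmatrix}c\\c\\0\\s\end{pmatrix}.$$
\begin{enumerate}
\item The numbers $g$ and $h$ are positive, and $g^\nu+h^\nu\leq\tr(G^\nu)$ for all $\nu\geq1$.
\item There is a vector $l\in\real^2$ such that $\Sigma\equiv(J-b\,l^T)^TD\,(J-b\,l^T)$ satisfies
$$\tr(\Sigma^\kappa)\leq\Big(\frac{fg}{f+g}\Big)^\kappa+(f+g+h)^\kappa\qquad\text{for all }\kappa\geq1.$$
\end{enumerate}
\end{lemma}

\begin{proof}
The number $g=(G^2)_{11}/G_{11}$ is a Rayleigh quotient of $G$, and $g+h=\tr(G)$.
Hence both $g$ and $h$ lie between the eigenvalues of $G$, and the first claim follows by weak majorization.

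For the second claim, multiply out,
$$J^TDJ=\diag(f,\ f+g+h),\qquad b^TDb=t,$$
$$v\equiv J^TDb=T\begin{pmatrix}c\\s\end{pmatrix}\qquad\text{where}\qquad T\equiv\begin{pmatrix}f&0\\-g_{12}&t\end{pmatrix}.$$
The least squares choice $l\equiv v/t$ gives the positive semi-definite matrix
$$\Sigma=\diag(f,\ f+g+h)-vv^T/t.$$

\paragraph{Largest eigenvalue}
It is at most $f+g+h$, because $vv^T/t$ is positive semi-definite.

\paragraph{Trace}
From $f^2/t\leq f$ and $g_{12}^2/t\leq g_{12}^2/g_{11}$ we get
$$\frac{T^TT}{t}=\begin{pmatrix}(f^2+g_{12}^2)/t&-g_{12}\\-g_{12}&t\end{pmatrix}
\preceq fI_2+\begin{pmatrix}g_{12}^2/g_{11}&-g_{12}\\-g_{12}&g_{11}\end{pmatrix}\preceq(f+g)\,I_2,$$
since the matrix added to $fI_2$ has rank one and trace $g$.
The determinant of $T^TT/t$ equals $f^2$, so its smallest eigenvalue is at least $f^2/(f+g)$.
Therefore $v^Tv/t\geq f^2/(f+g)$, and
$$\tr(\Sigma)\leq f-\frac{f^2}{f+g}+(f+g+h)=\frac{fg}{f+g}+(f+g+h).$$

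The two bounds show that the eigenvalues of $\Sigma$ are weakly majorized by $\big(f+g+h,\ fg/(f+g)\big)$, which proves the second claim.
\end{proof}

\end{document}
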